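\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\rm sc}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\an}[1]{\langle #1\rangle}

\title{High-accuracy posterior sampling with diffusions:\\ two dimension-free thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accurate scores suffice to sample from any distribution, but conditioning that distribution on linear measurements is intractable in the worst case. We determine what is possible with $m$ \emph{Gaussian} measurements, for an arbitrary bounded prior known only through $L^2$-accurate scores. The answer depends on the intrinsic dimension $k$ of the prior at the measurement noise level, and not on the ambient dimension.

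First, we sample from the posterior with $\exp(O(k^2/m))$ runs of the ordinary reverse process, up to factors depending on the accuracy and on the logarithm of the signal-to-noise ratio. Once $m\ge\widetilde O(k^2)$, accuracy $\eps$ takes only $O(\log(1/\eps))$ runs. We prove that the exponent $k^2/m$ is optimal. Second, $(2+o(1))k$ measurements suffice to recover the signal efficiently, and the constant $2$ is optimal. Thus posterior sampling needs quadratically more measurements than recovery. One of our tools converts Gaussian measurements of a vector into an observation of that vector in isotropic Gaussian noise, with exponentially small error in total variation.
\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models generate samples by reversing a noise process, using score functions learned from data. Scores that are accurate in $L^2$ suffice for this under almost no assumptions on the target~\cite{CCL23,LLT23}. Gatmiry, Chen and Salim~\cite{GCS26} gave a guarantee that is both high-accuracy and dimension-free: for a distribution of radius $R$ smoothed at scale $\sigma$, their sampler takes $\widetilde O((R/\sigma)^2)$ steps, with polylogarithmic dependence on the accuracy. Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR26} obtained such a guarantee under $L^2$ score error, with an intrinsic dimension in place of $(R/\sigma)^2$.

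Many applications need more than unconditional samples. The model serves as a \emph{prior}, and one wants to sample a signal given measurements of it~\cite{CKM23}. Here the theory is much weaker. If one-way functions exist, no efficient algorithm handles all priors and all measurement matrices~\cite{GJP24}. On the other hand, for Gaussian measurements, posterior sampling recovers the signal from nearly the fewest possible measurements for every prior~\cite{JKDP21}. That result is information-theoretic, and it leads to the following question.

\begin{center}
\emph{How many Gaussian measurements make recovery and posterior sampling tractable\\ for every prior, given only its approximate scores?}
\end{center}

\subsection{Our contributions}

We answer both parts. A signal $X\sim\nu$ in $\R^d$ is observed through
\begin{equation}\label{eq:model}
y=AX+\tau W,\qquad \tau=\sigma\sqrt m,
\end{equation}
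where $A\in\R^{m\times d}$ and $W\in\R^m$ have independent $\N(0,1)$ entries, independent of $X$. Dividing by $\sqrt m$ gives the usual compressed sensing normalization, with noise level $\sigma$.

Following~\cite{CCDR26}, we say that $\nu$ has \emph{dimension at most $k$ at precision $t$}, where $k\ge1$, if its support is covered by $N_0$ balls of some radius $\varrho\ge0$ with $\log N_0+t\varrho^2\le k$. The same then holds at every lower precision.

\begin{assumption}[Intrinsic dimension]\label{as:prior}
The prior $\nu$ is supported in the centered ball of radius $R\ge\sigma$ and has dimension at most $k$ at precision $\sigma^{-2}$.
\end{assumption}

\noindent Every prior on this ball qualifies with $k=(R/\sigma)^2$, the parameter of~\cite{GCS26}. A prior on $e^k$ points qualifies for every $\sigma$. We assume no smoothness or isoperimetry. In the next two statements, $\widetilde O$ hides powers of $\log(R/\sigma)$ and $\log(1/\eps)$.

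\begin{theorem}[Informal, see Theorems~\ref{thm:post} and~\ref{thm:lower}]\label{thm:inf1}
Suppose that Assumption~\ref{as:prior} holds, that $m\ge\widetilde O(k)$, and that the scores are sufficiently accurate in $L^2$. The posterior of $X$ given $(A,y)$ can be sampled to constant accuracy with $\widetilde O(1)\cdot\exp(O(k^2/m))$ runs of the reverse process of the prior. If $m\ge\widetilde O(k^2)$, then accuracy $\eps$ takes $O(\log(1/\eps))$ runs. Conversely, for $k\le m\le k^2$ and polynomially accurate scores, every algorithm needs $\exp(\Omega(k^2/m))/\mathrm{poly}(d)$ score evaluations on some instance.
\end{theorem}

\begin{theorem}[Informal, see Theorems~\ref{thm:rec} and~\ref{thm:lower}]\label{thm:inf2}
Fix $\gamma>0$. With $m\ge(2+\gamma)k+\widetilde O(1)$ measurements, $X$ can be recovered up to the noise, using a number of score evaluations that does not depend on $k$ or $d$. With $m\le(2-\gamma)k$, every algorithm needs $\exp(\Omega(k))/\mathrm{poly}(d)$ evaluations on some instance, even without measurement noise.
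\end{theorem}

\noindent Theorem~\ref{thm:inf2} gives an efficient algorithm for the covering-number bound of~\cite{JKDP21}, with the best constant available to such algorithms. For $s$-sparse signals one can take $k=s\log(d/s)+O(s\log(2R/\sigma))$. The leading term $2s\log(d/s)$ is the classical threshold for $\ell_1$ minimization~\cite{DT09}.

Between the two thresholds, Bayesian inference remains possible after a lossy preprocessing step. Theorem~\ref{thm:gauss} turns $\widetilde O(k)$ measurements into a vector $Y$ such that $(X,Y)$ is $\eps$-close in total variation to $(X,X+64\sigma Z)$, where $Z$ is standard Gaussian. The reverse process then samples from the posterior given $Y$.

\subsection{Related work}

\paragraph{Unconditional sampling.} Besides~\cite{GCS26,CCDR26}, we mention the lower bounds of Xun and Price~\cite{XP26} and Kou and Wang~\cite{KW26}. We do not improve the unconditional bounds. Our reverse runs use the first-order rejection sampler of~\cite{CCDR26}. Our hard priors are random codebooks with perturbed scores, an idea we take from~\cite{XP26}.

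\paragraph{Posterior sampling.} Methods for general priors, such as~\cite{WTN23,XC24}, are consistent but come with no general polynomial running time. Polynomial bounds are known under log-concavity conditions on the prior or on a transformed posterior~\cite{BH24,XGP25}, and for specific product priors~\cite{MW23,KSTZ25}. The algorithm closest to ours is that of Kumar, Sarkar, Tian and Zhu~\cite{KSTZ25}, who combine a pilot estimate with rejection sampling for the spike-and-slab prior. We know of no earlier efficient guarantee for model~\eqref{eq:model} that covers arbitrary priors with $L^2$ scores.

\paragraph{Recovery from denoisers.} A link between denoising error and the number of measurements was put forward in~\cite{DJM13,MMB16} and proved asymptotically for Lipschitz denoisers in~\cite{BMN20}. Other guarantees assume a projection onto the signal set~\cite{BJMM19}. Our recovery algorithm uses fresh measurements in each round, as in streaming message passing~\cite{MKTZ17}, and counts them with Duncan's identity~\cite{Dun70}. What is new is that the denoiser may be discontinuous, and may be arbitrary away from Gaussian-noised data.

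\subsection{Roadmap}

Section~\ref{sec:prelim} introduces the tools and the sampler. Section~\ref{sec:overview} states the formal results and explains the arguments. The appendices contain the complete proofs.

\section{Preliminaries and our algorithm}\label{sec:prelim}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and put $L=2+\log(R/\sigma)$. The letters $C,c$ denote positive absolute constants whose values may change. The vectors $Z$ and $\xi$ are standard Gaussian. A \emph{row} is one measurement, that is, a row of $A$ with its entry of $y$. Algorithms know $R$, $\sigma$ and the dimension bounds, and use exact real arithmetic.

\subsection{Diffusion models}

We index noise levels by their precision. Let $Y_t=X+B_t/t$, where $B$ is a Brownian motion independent of $X$. Then $(X,Y_t)$ has the law of $(X,X+Z/\sqrt t)$, and $(Y_t)_{t>0}$ is the Markov reverse process. Let $\nu_t(\cdot\mid z)$ be the law of $X$ given $Y_t=z$, and let $D_t(z)$ be its mean. The score of $Y_t$ is $t(D_t(z)-z)$, so a score estimate is equivalent to an estimate $\hD_t$ of $D_t$.

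\begin{assumption}[$L^2$ score error]\label{as:score}
For all $t>0$, we have $t\,\E|\hD_t(Y_t)-D_t(Y_t)|^2\le\esc^2$, where $\esc\le 1$.
\end{assumption}

\noindent Projecting onto the ball, we may assume $|\hD_t|\le R$. We need two facts about unconditional diffusion. The first is a version of the posterior concentration bounds of~\cite{LY24,CCDR26}. The second is essentially the sampler of~\cite{CCDR26}. Appendix~\ref{app:tools} proves both in the form we use.

\begin{lemma}\label{lem:local}
Suppose $\nu$ has dimension at most $k$ at precision $t$, and let $u\ge0$. Then
\[
\PP\big(t|X-D_t(Y_t)|^2>48(k+u)\big)\le3e^{-u},\qquad
\PP\big(t|X-\hD_t(Y_t)|^2>100(k+u)\big)\le3e^{-u}+\esc^2 .
\]
\end{lemma}

\begin{lemma}[Reverse run]\label{lem:reverse}
Let $\eta\in(0,\frac12)$, $\rho\in(0,\sigma]$ and $t\sigma^2\in[\frac12,2]$. Suppose $\nu$ has dimension at most $k_*$ at precision $4d/(\eta\rho^2)$. There is a routine $\textsc{Reverse}(t,z)$ with the following properties. It makes at most $K_0=Ck_*\log^5(dR/(\rho\eta))$ score evaluations and returns a point in the ball of radius $R$. Its output can be coupled with a draw from $\nu_t(\cdot\mid z)$ so that, on average over $z\sim Y_t$, the two are within distance $\rho$ except with probability $\eta+K_0\esc$.
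\end{lemma}

Since $\nu$ may be singular, we allow a small displacement of the output. An algorithm is an \emph{$\eps$-posterior sampler} if its output $\widehat X$ can be coupled with a draw $X'$ from the posterior given $(A,y)$ so that $\PP(|\widehat X-X'|>\eps\sigma)\le\eps$. This probability includes the randomness of $(A,y)$.

\subsection{Measurements as noisy copies of the signal}

Given a guess $\mu$ of $X$ and a batch $(A,y)$ of $n$ rows, let $r=y-A\mu$ be the residual. The vector $\mu+A^\top r/n$ resembles $X$ plus Gaussian noise, and it is natural to denoise it. However, its noise level is random, and its variance is too large in the unknown direction $X-\mu$. Assumption~\ref{as:score} controls $\hD_t$ only on the true law of $Y_t$, so we need a precise comparison of laws. We use two constructions.

The first passes the residual through a matrix $\Gamma\in\R^{n\times n}$ and then adds noise:
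\begin{equation}\label{eq:convert}
F=\sqrt t\,\Gamma r,\qquad
\textsc{Convert}(\mu,t,\Gamma)=\mu+t^{-1/2}\Big(A^\top F+\sqrt{(1-|F|^2)_+}\;\xi\Big).
\end{equation}
Let $p_n(z)=\sum_{j=0}^n(-z)^j/j!$. Define $\Gamma_n$ to be the real block-diagonal matrix whose eigenvalues are the reciprocals of the roots of $p_n$, with a scaled $2\times2$ rotation for each conjugate pair. Thus $\det(I-z\Gamma_n)=p_n(z)$.

The second adds no noise and lets the residual determine the precision:
\begin{equation}\label{eq:back}
t=\frac{|r|^2}{\tau^4},\qquad Y=\mu+\frac{\tau^2A^\top r}{|r|^2},\qquad
\lambda(x)=\frac t2|x-\mu|^2-\frac{|A(x-\mu)|^2}{2\tau^2}.
\end{equation}
Expanding the squares shows that, as functions of $x$,
\begin{equation}\label{eq:factor}
\exp\Big(-\frac{|y-Ax|^2}{2\tau^2}\Big)\ \propto\ \exp\Big(-\frac t2|Y-x|^2\Big)\,e^{\lambda(x)} .
\end{equation}

\subsection{Our algorithm}

\begin{algo}[\textsc{Gaussianize}, with parameter $u\ge1$]\label{alg:gauss}
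Let $T=(64\sigma)^{-2}$, and let $N\ge0$ be the least integer with $2^{-N}T\le R^{-2}$. Start with $\mu=0$. For $j=0,\dots,N$, put $t_j=2^{j-N}T$ and do the following.
\begin{enumerate}
\item Take $n_j=\lceil256(t_j\tau^2+200(k+u))\rceil$ fresh rows and set $Y\gets\textsc{Convert}(\mu,t_j,\Gamma_{n_j})$.
\item Set $\mu\gets\hD_{t_j}(Y)$.
\end{enumerate}
Return the final $Y$ and $\mu$.
\end{algo}

\begin{algo}[\textsc{PosteriorDiffusion}, with parameters $u,\Lambda,J,\eta,\rho$]\label{alg:post}
Split the rows into halves $H_1,H_2$, whose sizes differ by at most one.
\begin{enumerate}
\item Run Algorithm~\ref{alg:gauss} on $H_1$, and call its final estimate $\mu_2$.
\item Apply~\eqref{eq:back} to $H_2$ with guess $\mu_2$ to get $(t_2,Y^{(2)},\lambda_2)$. Set $\mu_1=\hD_{t_2}(Y^{(2)})$.
\item Apply~\eqref{eq:back} to $H_1$ with guess $\mu_1$ to get $(t_1,Y^{(1)},\lambda_1)$.
\item Set $t=t_1+t_2$ and $Y=(t_1Y^{(1)}+t_2Y^{(2)})/t$. If $t\sigma^2\notin[\frac12,2]$, return $0$.
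\item Up to $J$ times, draw $x\gets\textsc{Reverse}(t,Y)$ and return it with probability $\min\{1,e^{\lambda_1(x)+\lambda_2(x)-2\Lambda}\}$. If all proposals are rejected, return $0$.
\end{enumerate}
\end{algo}

\section{Overview of proof}\label{sec:overview}

Assumptions~\ref{as:prior} and~\ref{as:score} are in force in all upper bounds.

\subsection{Producing Gaussian noise to high accuracy}

The matrix $\Gamma_n$ corrects the law in the direction $X-\mu$ without knowing that direction.

\begin{lemma}[Conversion]\label{lem:convert}
Fix $X=x$ and $\mu$, and take $n$ fresh rows. If $n\ge256\,t(|x-\mu|^2+\tau^2)$, then $\textsc{Convert}(\mu,t,\Gamma_n)$ is within $Ce^{-n/20}$ of $\N(x,I/t)$ in total variation.
\end{lemma}

\noindent In that direction, the characteristic function is essentially a Gaussian factor times $1/\det(I-z\Gamma)$, with $z$ imaginary. An exact shift would give the factor $e^z$, so we choose the determinant to be a Taylor polynomial of $e^{-z}$. Alternating conversion with denoising gives the following.

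\begin{theorem}\label{thm:gauss}
If $m\ge C(k+u)L$, then Algorithm~\ref{alg:gauss} uses at most $m/3$ rows and $O(L)$ score evaluations, and
\[
\TV\big((X,Y),\,(X,X+64\sigma Z)\big)\le CL(e^{-u}+\esc^2).
\]
Moreover, $|X-\mu|^2\le C\sigma^2(k+u)$ except with probability $CL(e^{-u}+\esc^2)$.
\end{theorem}

\subsection{Convergence of the sampler}

Theorem~\ref{thm:gauss} loses a constant factor in precision, which would cost $e^{\Omega(k)}$ in a rejection step. Construction~\eqref{eq:back} is nearly lossless. To analyze it, let $P_x$ be the law of a batch of $n$ rows given $X=x$. Define a second law $Q_{x,\mu}$ by generating the residual first:
\[
r\sim\N(0,\tau^2I_n),\qquad A=r(x-\mu)^\top/\tau^2+G,\qquad y=r+A\mu,
\]
where $G$ is an independent standard Gaussian matrix. Let $\Pi_r$ be the projection orthogonal to $r$.

\begin{lemma}\label{lem:ratio}
With the notation of~\eqref{eq:back}, we have $dP_x/dQ_{x,\mu}=e^{\lambda(x)}$, and the following hold.
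\begin{enumerate}
\item[(i)] Under $Q_{x,\mu}$, we have $\tau^2t\sim\chi^2_n$ and $Y=x+Z/\sqrt t$ with $Z$ independent of $r$. The law of $(r,Y,\Pi_rA)$ does not depend on $\mu$. This triple and $\mu$ determine the batch.
\item[(ii)] If $\beta=|x-\mu|^2/\tau^2\le1$ and $1\le u\le n$, then under either law $|\lambda(x)|\le n\beta^2+C\beta\sqrt{nu}$ except with probability $2e^{-u}$.
\end{enumerate}
\end{lemma}

\noindent The guess from Theorem~\ref{thm:gauss} has $\beta\approx k/m$, which explains the exponent $m\beta^2\approx k^2/m$. A difficulty remains. The guess consumes a constant fraction of the rows, and the posterior depends on those rows too. Part (i) resolves this. After changing the law of $H_2$, the vector $Y^{(2)}$ is independent of $H_1$ given $X$. We may therefore use $H_1$ again, as if it were fresh.

\begin{theorem}\label{thm:post}
Let $\eps\in(0,\frac12)$, $\ell=\log(L/\eps)$ and $\Delta=(k+\ell)^2/m$, and suppose $m\ge C(k+\ell)L$. The parameters of Algorithm~\ref{alg:post} can be chosen so that
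\[
J\le C\log(1/\eps)\,\exp\big(C(\Delta+\sqrt{\Delta\ell}\,)\big)
\]
and the following holds. Put $S=JdR/(\sigma\eps)$, let $\nu$ have dimension at most $k_*$ at precision $S^C\sigma^{-2}$, and put $K=CJk_*\log^5S$. If $\esc\le\eps/K^2$, then the algorithm is an $\eps$-posterior sampler making at most $K$ score evaluations.
\end{theorem}

\noindent In particular, $J=O(\log(1/\eps))$ when also $m\ge(k+\ell)^2\ell$. The quantity $k_*$ reflects the cost of unconditional sampling. One can always take $k_*=O(d\log S)$, and one can take $k_*=k$ for a prior on $e^k$ points.

\subsection{Recovery with the sharp constant}

Given a guess $\mu$, about $h(|X-\mu|^2+\tau^2)$ fresh rows raise the precision by $h$. If we keep updating $\mu$ to $D_t(Y_t)$, then reaching precision $T$ takes about
\[
T\tau^2+\int_0^T|X-D_t(Y_t)|^2\,dt
\]
rows. By Duncan's identity, the mean of the integral is twice the mutual information between $X$ and $Y_T$. This is the source of the constant $2$. To avoid losing a constant factor we take $\Gamma=I/n$, which leaves a short error vector in the query. We cancel that vector by trying several random perturbations and choosing among the results with held-out rows.

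\begin{theorem}\label{thm:rec}
Let $\gamma,\eps\in(0,\frac12)$ and $\ell=\log(L/(\gamma\eps))$. Suppose that
\[
m\ge(2+\gamma)k+L(\ell/\gamma)^C\qquad\text{and}\qquad\esc\le(\gamma\eps/L)^C .
\]
There is an algorithm that makes $\exp(C\ell^4/\gamma)$ score evaluations and returns $\widehat X$ with $|\widehat X-X|\le C\sigma\sqrt{m/\gamma}$ with probability at least $1-\eps$.
\end{theorem}

\noindent Here $\sigma\sqrt m$ is the typical norm of the noise vector in the usual normalization. For noiseless measurements, the algorithm may add noise of any level $\sigma$ itself.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $k$ be sufficiently large, $d\ge k^5$ and $\esc\in(0,1]$. Consider a randomized adaptive algorithm that makes at most $K$ score evaluations. Suppose it succeeds for every uniform prior on $\lfloor e^k\rfloor$ unit vectors and every $\hD$ satisfying Assumption~\ref{as:score}.
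\begin{enumerate}
\item[(a)] Let $k\le m\le k^2$ and $\sigma=k^{-1/2}$. If success means being a $\frac14$-posterior sampler for~\eqref{eq:model}, then $K+1\ge(\esc/d)^5\exp(ck^2/m)$.
\item[(b)] Let $\gamma\in(0,1)$, $k\ge k_0(\gamma)$ and $m\le(2-\gamma)k$. Let $A$ be any $m\times d$ matrix chosen independently of the prior and the signal. If success means recovering $X$ from $(A,AX)$ to distance $\frac14$ with probability $\frac12$, then $K+1\ge(\esc/d)^5\exp(\gamma k/20)$.
\end{enumerate}
\end{theorem}

\noindent We build an accurate oracle in which each query reveals only the codewords in one small spherical cap. Restricting to a cap can shift the mean of $Ax$, but it hardly reduces the variance of $Ax$. Under the posterior, that variance is reduced by a fraction of order $k/m$ in all $m$ coordinates. A codeword in the cap shows such a reduction with probability $\exp(-\Omega(k^2/m))$.

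\section{Outlook}

With Gaussian measurements and black-box approximate scores, recovery becomes tractable at $2k$ measurements and posterior sampling at $\widetilde\Theta(k^2)$. Between these thresholds one can still compute a noisy copy of the signal and sample the posterior given that copy.

The results have three limitations. First, the upper bounds rely on the Gaussian law of $A$ and hold on average over the measurements. Structured designs, such as subsampled Fourier matrices, remain open. Second, the efficient regime of Theorem~\ref{thm:post} is compressive only when $k\ll\sqrt d$. Theorem~\ref{thm:lower} shows that a smaller dimension-free threshold needs further assumptions, and it would be useful to find natural ones. Third, our lower bounds allow a score error that is very small but nonzero. We do not prove them for exact scores.

\appendix

\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:reverse}}\label{app:tools}

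\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $X'$ be a conditionally independent copy of $X$ given $Y_t$. Put $Z=\sqrt t(Y_t-X)$ and $Z'=\sqrt t(Y_t-X')$. These are standard Gaussians, independent of $X$ and of $X'$ respectively.

Assign each support point to one ball of the cover. Let $v_{ij}$ be the unit vector from center $i$ toward center $j$, with $v_{ii}=0$. If $X$ and $X'$ are assigned to balls $i$ and $j$, then
\[
\sqrt t\,(|X-X'|-4\varrho)\le\sqrt t\an{X'-X,v_{ij}}\le\max_l\an{Z,v_{il}}+\max_l\an{Z',v_{jl}} .
\]
Each maximum exceeds $\sqrt{2(\log N_0+u)}$ with probability at most $e^{-u}$. By Cauchy--Schwarz, $V=t|X-X'|^2/24-k$ satisfies $\PP(V>u)\le2e^{-u}$ for all $u\ge0$. Hence $\E e^{V/2}\le3$.

By Jensen's inequality, this bound persists when $X'$ is replaced by $\E[X'\mid X,Y_t]=D_t(Y_t)$. Markov's inequality gives the first claim. The second follows because $t|\hD_t-D_t|^2\le1$ except with probability $\esc^2$.
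\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Put $T=4d/(\eta\rho^2)$, $v=C\log(dR/(\rho\eta))$ and $a=1/(4\sqrt v)$. By a volume bound we may assume $k_*\le Cdv$. We simulate $(Y_s)$ from $t$ to $T$ in $O(k_*v^3)$ steps $s\to s+h$, with $h\le s/(C(k_*+v)v)$.

\emph{The transition.} Condition on $Y_s$. Put $\mu=\hD_s(Y_s)$ and $\Psi(z)=(sY_s+h\mu+\sqrt h z)/(s+h)$. Then $Y_{s+h}=\Psi(z)$, where $z$ has the law $p$ of $\sqrt h(X-\mu)+Z$.

Let $\mathcal B=\{x:\sqrt h|x-D_s(Y_s)|\le a/2\}$ and $\delta=\nu_s(\mathcal B^c\mid Y_s)$. Lemma~\ref{lem:local} gives $\E\delta\le3e^{-v}$. Discard the values of $Y_s$ with $\delta>\frac12$ or $s|\mu-D_s(Y_s)|^2>1$. They have probability at most $6e^{-v}+\esc^2$.

Let $\mathsf G=\N(0,I)$, and write the law of $z$ given $X\in\mathcal B$ as $e^\phi\mathsf G$. This law is within $\delta$ of $p$ in total variation, and
\[
\nabla\phi(z)=\sqrt h\,(\E[X\mid z,X\in\mathcal B]-\mu),\qquad|\nabla\phi|\le a .
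\]
Put $\phi_0=\phi-\E_{\mathsf G}\phi$. Gaussian concentration gives $-a^2/2\le\E_{\mathsf G}\phi\le0$ and $\mathsf G(|\phi_0|>1)\le2e^{-8v}$.

Let $g(z)$ be the projection of $\sqrt h(\hD_{s+h}(\Psi(z))-\mu)$ onto the ball of radius $a$, and let $e_s=\E_p|g-\nabla\phi|$. Conditioning on $\mathcal B$ moves the posterior mean by at most $2R\,\PP(X\notin\mathcal B\mid z)$. So the integral of $e_s$ over the retained $Y_s$ is at most $\esc+6R\sqrt Te^{-v}$. The bounds on $\phi$ also give $\E_{\mathsf G}|g-\nabla\phi|\le C(e_s+\delta+e^{-v})$.

\emph{The rejection step.} Propose $z\sim\mathsf G$. For $z'\sim\mathsf G$ and $\alpha$ uniform on $[0,\pi/2]$, let $V$ be
\[
\tfrac\pi2\an{g(z\sin\alpha+z'\cos\alpha),\ z\cos\alpha-z'\sin\alpha}
\]
clipped to $[-1,1]$, and let $w(z)=\E[V\mid z]$. Draw a $\mathrm{Poisson}(2)$ number of conditionally independent copies $V_i$, and accept with probability $\prod_i(1+V_i)/2$. Given $z$, acceptance has probability $e^{w(z)-1}\ge e^{-2}$.

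With $\nabla\phi$ in place of $g$ and no clipping, the conditional mean of $V$ would be $\phi_0(z)$, by the fundamental theorem of calculus. The two rotated vectors are independent standard Gaussians. Therefore
\[
\E_{\mathsf G}|w-\phi_0|\le C\big(\E_{\mathsf G}|g-\nabla\phi|+e^{-v}\big),\qquad
\E_{\mathsf G}|e^w-e^{\phi_0}|\le e\,\E_{\mathsf G}|w-\phi_0|+Ce^{-v}.
\]
Since $\E_{\mathsf G}e^{\phi_0}\ge1$, the accepted law is within $C(e_s+\delta+e^{-v})$ of $p$. Capping the number of trials and each Poisson count at $Cv$ adds error $Ce^{-v}$.

\emph{Conclusion.} Sum these errors along the true chain. The simulated endpoint can be coupled to equal $Y_T$ except with probability $\eta/2+K_0\esc$, and it costs $O(k_*v^5)$ evaluations. Finally, $\PP(|Y_T-X|>\rho)\le d/(T\rho^2)=\eta/4$. Return the projection of the endpoint onto the ball of radius $R$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:convert} and Theorem~\ref{thm:gauss}}\label{app:convert}

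\begin{proof}[Proof of Lemma~\ref{lem:convert}]
For complex $|z|\le n/8$,
\begin{equation}\label{eq:taylor}
|p_n(z)-e^{-z}|\le\sum_{j>n}(e|z|/j)^j\le\sum_{j>n}(e/8)^j\le e^{-n}<|e^{-z}| .
\end{equation}
So $p_n$ has no root in this disc, and $\Gamma=\Gamma_n$ has operator norm at most $8/n$.

Treat the noise as one more coordinate. Put $\bar A=[A\ \ W]$ and $v=\sqrt t\,(x-\mu,\tau)\in\R^{d+1}$. Then $F=\Gamma\bar Av$, and $s=|v|\le\sqrt n/16$. It suffices to compare
\[
U=\bar A^\top F+\sqrt{(1-|F|^2)_+}\;\xi\in\R^{d+1}
\]
with $\N(v,I)$, since~\eqref{eq:convert} is an affine function of the first $d$ coordinates of $U$.

Let $g=\bar Av/s\sim\N(0,I_n)$. Then $F=s\Gamma g$ and $|F|^2\le|g|^2/(4n)$. The event $\mathcal E=\{|g|^2\le2n\}$ fails with probability at most $e^{-n/8}$, and on it $|F|^2\le\frac12$. The restriction of $\bar A$ to $v^\perp$ is independent of $g$. Hence, given $g\in\mathcal E$, the component of $U$ in $v^\perp$ is standard Gaussian. The component along $v$ is independent of it and has law $\N(s\,g^\top\Gamma g,\,1-|F|^2)$.

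Let $f$ be the subprobability density of the latter component on $\mathcal E$. Its Fourier transform is
\[
\widehat f(\omega)=e^{-\omega^2/2}\,\E\Big[\mathbf 1_{\mathcal E}\exp\big(z\,g^\top\Gamma g-\tfrac12z^2|\Gamma g|^2\big)\Big],\qquad z=i\omega s .
\]
For small real $z$, the substitution $g\mapsto(I-z\Gamma)g$ gives
\begin{equation}\label{eq:det}
\E\exp\big(z\,g^\top\Gamma g-\tfrac12z^2|\Gamma g|^2\big)=\int\frac{e^{-|(I-z\Gamma)g|^2/2}}{(2\pi)^{n/2}}\,dg=\frac1{p_n(z)} .
\end{equation}
For complex $|z|\le n/16$, the real part of $g^\top(I-z\Gamma)^\top(I-z\Gamma)g$ is $|(I-(\mathrm{Re}\,z)\Gamma)g|^2-(\mathrm{Im}\,z)^2|\Gamma g|^2$. This form is positive definite because $(|\mathrm{Re}\,z|+|\mathrm{Im}\,z|)\|\Gamma\|<1$. So the two ends of~\eqref{eq:det} agree on that disc by analytic continuation.

Let $|\omega|\le\sqrt n$, so that $|z|\le n/16$. We have $\E e^{\omega^2|F|^2}\le(1-\omega^2/(2n))^{-n/2}\le e^{\omega^2/2}$. By Cauchy--Schwarz, removing $\mathbf 1_{\mathcal E}$ changes $\widehat f(\omega)$ by at most $e^{-\omega^2/4-n/16}$. Together with~\eqref{eq:taylor} and~\eqref{eq:det}, this gives
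\[
\big|\widehat f(\omega)-e^{i\omega s-\omega^2/2}\big|\le Ce^{-\omega^2/4-n/16}.
\]
For $|\omega|>\sqrt n$, both transforms have modulus at most $e^{-\omega^2/4}$. By Fourier inversion, $f$ is uniformly within $Ce^{-n/16}$ of the density $f_0$ of $\N(s,1)$. Splitting the integral at distance $\sqrt n$ from $s$, the total variation distance is at most
\[
\int(f_0-f)_+\le C\sqrt n\,e^{-n/16}+2e^{-n/2}\le Ce^{-n/20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
There are $N+1=O(L)$ rounds. They use at most $512T\tau^2+C(k+u)L=m/8+C(k+u)L\le m/3$ rows.

Call round $j$ good if its incoming guess satisfies $t_j|X-\mu|^2\le200(k+u)$. Round $0$ is good because $t_0R^2\le1$. In a good round, Lemma~\ref{lem:convert} couples $Y$ with $X+Z_j/\sqrt{t_j}$ except with probability $Ce^{-u}$, where $Z_j$ is independent of $X$ and the past. In any other round, draw $Z_j$ independently.

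By Lemma~\ref{lem:local}, denoising $X+Z_j/\sqrt{t_j}$ gives squared error at most $100(k+u)/t_j$, except with probability $3e^{-u}+\esc^2$. If neither failure occurs, the next round is good. A union bound over the rounds proves both claims.
\end{proof}

\section{Proofs of Lemma~\ref{lem:ratio} and Theorem~\ref{thm:post}}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Put $v=x-\mu$. In the coordinates $(A,r)$, the two densities have the same normalizing constant and exponents
\[
-\tfrac12\|A\|_F^2-\frac{|r-Av|^2}{2\tau^2}\qquad\text{and}\qquad-\frac{|r|^2}{2\tau^2}-\tfrac12\big\|A-rv^\top/\tau^2\big\|_F^2 .
\]
Their difference is $\lambda(x)$. Under $Q_{x,\mu}$ we have $Y=x+\tau^2G^\top r/|r|^2$ and $\Pi_rA=\Pi_rG$. Also $A=r(Y-\mu)^\top/\tau^2+\Pi_rA$. This proves (i).

Under $P_x$, the variable $\lambda(x)$ is a sum of $n$ independent copies of $\frac\beta2((w+\sqrt\beta g)^2-g^2)$, where $w,g$ are independent standard normals. Under $Q_{x,\mu}$, the variable $-\lambda(x)$ has this same law. Each term has mean $\beta^2/2$ and subexponential norm $O(\beta)$. Bernstein's inequality proves (ii).
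\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
\emph{Parameters.} Choose large constants $C_0,C_1,C_2$ in this order, and suppose $m\ge C_2(k+\ell)L$. Set
\[
u=C_1\Big(\ell+\frac{k^2}m\Big),\qquad
\Lambda=C_0\Big(\frac{(k+u)^2}m+(k+u)\sqrt{\frac um}\Big),\qquad
J=\lceil2e^{4\Lambda}\log(10/\eps)\rceil .
\]
We have $k^2/m\le u/C_1$ and $u/m\le C_1/C_2$, so the constants can be chosen to give $\Lambda\le u/6$. We also have $k+u=O(k+\ell)$ and $u=O(\ell+\Delta)$. Hence $\Lambda=O(\Delta+\sqrt{\Delta\ell})$, and Theorem~\ref{thm:gauss} applies to $H_1$.

For \textsc{Reverse}, take $\eta=\eps e^{-2\Lambda}/(10J)$ and $\rho=\eps\sigma^2/(100JdR)$. The stated bounds on $J$ and on the number of evaluations follow. Put $\delta=CL(e^{-u}+\esc^2)$.

\emph{First change of measure.} Let $\omega$ be the random seed of Step 1, and let $\PP$ be the true law of $(X,H_1,H_2,\omega)$. Define $d\QQ=e^{-\lambda_2(X)}d\PP$. The guess $\mu_2$ is a function of $(H_1,\omega)$. So $\QQ$ keeps the law of $(X,H_1,\omega)$ and gives $H_2$ the conditional law $Q_{X,\mu_2}$. By Theorem~\ref{thm:gauss} and Lemma~\ref{lem:ratio}(ii) with $\beta\le C(k+u)/m$,
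\begin{equation}\label{eq:first}
\PP(|\lambda_2(X)|>\Lambda)\le\delta,\qquad\QQ(|\lambda_2(X)|>\Lambda)\le\delta .
\end{equation}

\emph{Second change of measure.} Let $\zeta$ be the triple of Lemma~\ref{lem:ratio}(i) for $H_2$. Under $\QQ$, it is independent of $(H_1,\omega)$ given $X$. Hence, given $(X,\zeta,\omega)$, the batch $H_1$ has law $P_X$. The guess $\mu_1$ is a function of $\zeta$. It follows that $d\QQ'=e^{-\lambda_1(X)}d\QQ$ is a probability law. It keeps the law of $(X,\zeta,\omega)$ and gives $H_1$ the conditional law $Q_{X,\mu_1}$.

Under both $\QQ$ and $\QQ'$, we have $Y^{(2)}=X+Z/\sqrt{t_2}$ with $X,Z,t_2$ independent. Moreover $t_2\sigma^2\in[\frac14,1]$ except with probability $2e^{-cm}\le e^{-u}$. Lemma~\ref{lem:local} gives $|X-\mu_1|^2\le400\sigma^2(k+u)$, except with further probability $3e^{-u}+\esc^2$. By Lemma~\ref{lem:ratio}(ii),
\begin{equation}\label{eq:second}
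\QQ(|\lambda_1(X)|>\Lambda)\le\delta,\qquad\QQ'(|\lambda_1(X)|>\Lambda)\le\delta .
\end{equation}

Write $\lambda=\lambda_1+\lambda_2$, $\mathcal G=\{|\lambda(X)|\le2\Lambda\}$ and $\delta'=3e^\Lambda\delta$. By~\eqref{eq:first}, every event $E$ satisfies $\PP(E)\le e^\Lambda\QQ(E)+\delta$. By~\eqref{eq:second}, the same holds with $\QQ'$ in place of $\PP$. Thus $\mathcal G$ fails with probability at most $\delta'$ under both $\PP$ and $\QQ'$. In particular,
\begin{equation}\label{eq:transfer}
\E_\PP f\le e^{2\Lambda}\,\E_{\QQ'}f+\delta'\qquad\text{for every }0\le f\le1 .
\end{equation}

\emph{The two posteriors.} Let $\mathcal D=(H_1,H_2,\omega)$. Under $\PP$, the law of $X$ given $\mathcal D$ is the target posterior $\pi$. Under $\QQ'$, it is proportional to $e^{-\lambda}\pi$, so it equals $\nu_t(\cdot\mid Y)$ by~\eqref{eq:factor}. Applying Lemma~\ref{lem:ratio}(i) to both halves shows that, under $\QQ'$,
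\begin{equation}\label{eq:channel}
Y=X+Z/\sqrt t,\qquad\tau^2t\sim\chi^2_m,\qquad X,Z,t\text{ independent}.
\end{equation}

\emph{Exact proposals.} Suppose first that Step 5 draws exactly from $\nu_t(\cdot\mid Y)$. An accepted proposal has law proportional to $\min\{1,e^{2\Lambda-\lambda}\}\pi$. This law is within $\PP(\mathcal G^c\mid\mathcal D)$ of $\pi$ in total variation, and that quantity has mean at most $\delta'$.

If $\QQ'(\mathcal G\mid\mathcal D)\ge\frac12$, each proposal is accepted with probability at least $e^{-4\Lambda}/2$. All $J$ are then rejected with probability at most $\eps/10$. By Markov's inequality and~\eqref{eq:transfer}, the remaining values of $\mathcal D$ have $\PP$-probability at most $3e^{2\Lambda}\delta'$.

\emph{Actual proposals.} Couple the $J$ calls to \textsc{Reverse} with exact proposals, independently given $\mathcal D$. Consider the event that $t\sigma^2\notin[\frac12,2]$ or that some coupled pair is more than $\rho$ apart. By Lemma~\ref{lem:reverse}, \eqref{eq:channel} and~\eqref{eq:transfer}, its $\PP$-probability is at most
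\[
e^{2\Lambda}\big(J\eta+JK_0\esc+e^{-u}\big)+\delta' .
\]
On the ball of radius $R$ we have $|\nabla\lambda|\le2R(t+\|A\|_F^2/\tau^2)$, and $\E_\PP\|A\|_F^2/\tau^2=d/\sigma^2$. Use the same uniform variables for the acceptance decisions in both runs. Outside the event above, some decision differs with probability at most $6J\rho dR/\sigma^2\le\eps/10$.

Altogether, the output is within $\rho\le\eps\sigma$ of a posterior draw, except with probability
\[
\tfrac3{10}\eps+CLe^{3\Lambda}(e^{-u}+\esc^2)+J^2K_0\esc\le\eps .
\]
The last inequality uses $\Lambda\le u/6$, $u\ge C_1\ell$, $e^{3\Lambda}\le J$ and $\esc\le\eps/K^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rec}}

It suffices to prove the theorem with $2+C\gamma$ in place of $2+\gamma$, for $\gamma$ below a small constant. Put $T=\gamma/\sigma^2$. We start with a tail bound for Duncan's integral.

\begin{lemma}\label{lem:duncan}
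Let $\mathcal I=\int_0^T|X-D_t(Y_t)|^2dt$. For any $\sigma$-field $\mathcal F$ and any $u\ge0$, we have $\E[\mathcal I\mid\mathcal F]\le(2+4\gamma)k+8u/\gamma$ except with probability $4e^{-u}$.
\end{lemma}

\begin{proof}
Let $f(b,t)=\log\int\exp(\an{b,x-X}-t|x-X|^2/2)\,\nu(dx)$. Then $\partial_tf+\frac12\operatorname{tr}\nabla^2f=-\frac12|\nabla f|^2$ and $\nabla f(B_t,t)=D_t(Y_t)-X$. It\^o's formula gives $f(B_T,T)=M_T-\mathcal I/2$, where $M$ is a martingale with quadratic variation $\mathcal I$ at time $T$. For $v\ge0$, the exponential martingale bound gives $M_T\le\gamma\mathcal I/2+v/\gamma$ except with probability $e^{-v}$.

Partition the support into at most $N_0$ cells of diameter at most $2\varrho$. The cell of $X$ has mass at least $e^{-v}/N_0$, except with probability $e^{-v}$. Let $\bar x$ be the mean of $\nu$ on that cell. Restricting the integral to the cell and using Jensen's inequality,
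\[
-f(B_T,T)\le\log N_0+v+2T\varrho^2+\an{B_T,X-\bar x}.
\]
The last term is at most $2\varrho\sqrt{2Tv}\le2T\varrho^2+v$, except with probability $e^{-v}$. Since $4T\le\sigma^{-2}$, we obtain $(1-\gamma)\mathcal I/2\le k+2v+v/\gamma$.

Thus $V=\frac\gamma4(\mathcal I-(2+4\gamma)k)$ satisfies $\PP(V>v)\le3e^{-v}$ for all $v\ge0$, and $\E e^{V/2}\le4$. Conditional Jensen and Markov's inequality finish the proof.
\end{proof}

\paragraph{The algorithm.} Put $u=C\ell$, $\delta=\gamma^2/u$, $J=\lceil\exp(Cu^4/\gamma)\rceil$ and $n_*=\lceil C\gamma^{-2}\log J\rceil$. Let $b_0=0$ and $b_j=T(1+\delta)^{j-N}$ for $1\le j\le N$, where $N\ge2$ is least with $b_1\le R^{-2}$. Then $N=O(L/\delta)$. Put $h_j=b_j-b_{j-1}$.

Start with $\theta_0=\mu_0=\mu_1=0$ and $S_0=S_1=R^2+\tau^2$. For $j=1,\dots,N$, do the following, skipping (b) and (c) when $j=1$.
\begin{enumerate}
\item[(a)] Take $n_j=\lceil(1+\gamma)h_jS_{j-1}\rceil+n_*$ fresh rows. Set $\theta_j=\theta_{j-1}+h_j\,\textsc{Convert}(\mu_{j-1},h_j,I/n_j)$.
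\item[(b)] Draw $s_j$ uniformly from $[b_{j-1},b_j]$. Let $\bar\theta_j$ be the linear interpolation of $\theta_{j-1}$ and $\theta_j$ at time $s_j$, and put $v_j=(s_j-b_{j-1})(b_j-s_j)/h_j+\gamma s_j$. With fresh $\xi_1,\dots,\xi_J$, form the candidates
\[
\hD_{s_j/(1+\gamma)}\big((\bar\theta_j+\sqrt{v_j}\,\xi_i)/s_j\big),\qquad i=1,\dots,J .
\]
\item[(c)] Let $\mu_j$ be the candidate with the least mean squared residual on $n_*$ fresh rows. Let $S_j$ be that residual divided by $1-\gamma$.
\end{enumerate}
Return $\mu_N$. This makes at most $NJ\le\exp(C\ell^4/\gamma)$ evaluations.

We analyze the algorithm with an unlimited supply of rows and show that it uses at most $m$. The exceptional events below have total probability at most $CN(e^{-u}+\esc^2)\le\eps$. The ``past'' always includes $X$ and all auxiliary variables introduced so far.

\paragraph{Validation.} By chi-square concentration and a union bound over the candidates,
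\begin{equation}\label{eq:valid}
|X-\mu_j|^2+\tau^2\le S_j\le(1+3\gamma)\min_{\text{candidates }\mu}\big(|X-\mu|^2+\tau^2\big)
\end{equation}
except with probability $e^{-u}$ in each round. The first inequality also holds for $j=0,1$.

\paragraph{Tracking the reverse process.} Use the notation of Appendix~\ref{app:convert} with $\Gamma=I/n$. Then $|F|=|v||g|/n$, and we can write
\[
\bar A^\top F=\frac{|g|^2}n\,v+|F|\Big(G-\frac{\an{G,v}\,v}{|v|^2}\Big)=v+|F|\,G+\zeta v,
\qquad\zeta=\frac{|g|^2}n-1-\frac{|g|\an{G,v}}{n|v|},
\]
with $G$ standard Gaussian and independent of $g$. Given the past, $\zeta$ has mean zero and $L^p$ norm at most $Cp/\sqrt n$ for $p\ge2$.

Under~\eqref{eq:valid} we have $|F|^2\le|g|^2/((1+\gamma)n)$, which is at most $1$ except with probability $e^{-u}$. Let $Z_j$ consist of the first $d$ coordinates of $|F|G+\sqrt{1-|F|^2}\,\xi$ when $|F|\le1$, and of $\xi$ otherwise. Then $Z_j$ is standard Gaussian and independent of the past. Outside the exceptional events, $\theta_j=\theta_j^*+M_j$, where
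\[
\theta_j^*=b_jX+\sum_{i\le j}\sqrt{h_i}\,Z_i,\qquad
M_j=\sum_{i\le j}h_i\zeta_i(X-\mu_{i-1})\,\mathbf 1\{h_i|X-\mu_{i-1}|^2\le n_i\}.
\]
The process $M$ is a martingale whose increments $d_i$ have $L^p$ norm at most $Cp\sqrt{h_i}$. Burkholder's inequality for Hilbert-valued martingales~\cite{Bur91} states that $\|M_j\|_p\le(p-1)\|(\sum_{i\le j}|d_i|^2)^{1/2}\|_p$ for $p\ge2$. So $\|M_j\|_p\le Cp^2\sqrt{b_j}$. Taking $p=u$ gives $|M_j|\le Cu^2\sqrt{b_j}$ except with probability $e^{-u}$.

\paragraph{One query has the right law.} Let $\bar\theta_j^*$ and $\bar M_j$ be the interpolations at time $s_j$, and put $a=\bar M_j/\sqrt{v_j}$. Since $v_j\ge\gamma b_j/2$, we have $|a|^2\le Cu^4/\gamma$.

The density of $\N(0,I)$ relative to $\N(a,I)$ is at most $\exp(|a|^2/2+|a|\sqrt{2u})\le J/(2u)$, except on a set of $\N(0,I)$-probability $e^{-u}$. For the analysis only, run rejection sampling on the proposals $\xi_i+a$. This gives a variable $\xi_j^*\sim\N(0,I)$, independent of the past, that equals some $\xi_i+a$ except with probability $Ce^{-u}$. If $|a|$ exceeds its bound, draw $\xi_j^*$ independently. Thus, outside the exceptional events, one of the queries is
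\[
Y_j^*=(\bar\theta_j^*+\sqrt{v_j}\,\xi_j^*)/s_j .
\]
The variables $X,(Z_j),(s_j),(\xi_j^*)$ are mutually independent. Given $s_j$, the pair $(X,Y_j^*)$ has the law of $(X,Y_{s_j/(1+\gamma)})$.

Put $E_j=|X-D_{s_j/(1+\gamma)}(Y_j^*)|^2$. By Lemma~\ref{lem:local} and Assumption~\ref{as:score}, except with probability $3e^{-u}+\esc^2$,
\begin{equation}\label{eq:cand}
E_j\le\frac{100(k+u)}{b_j},\qquad\min_{\text{candidates }\mu}|X-\mu|^2\le(1+\gamma)E_j+\frac4{\gamma b_j}.
\end{equation}

\paragraph{Counting rows.} Let $\mathcal F$ be generated by $X$ and $(Z_j)$. Extend the points $\theta_j^*-b_jX$ to a Brownian motion $B$ by independent bridges, and let $B'$ be another independent Brownian motion. In the time $t=s/(1+\gamma)$, the process $X+(B_s+\sqrt\gamma B_s')/s$ is a copy of $(Y_t)$. Given $\mathcal F$ and $s_j$, its value at $s_j$ has the same law as $Y_j^*$. Therefore
\[
\sum_{j\ge2}h_j\E[E_j\mid\mathcal F]\le(1+\gamma)\,\E[\mathcal I\mid\mathcal F].
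\]
Given $\mathcal F$, the variables $V_j=h_j\min\{E_j,100(k+u)/b_j\}$ for $j\ge2$ are independent. They lie in $[0,V_{\max}]$, where $V_{\max}=100\delta(k+u)$. Chernoff's bound gives
\[
\sum_jV_j\le(1+\gamma)\sum_j\E[V_j\mid\mathcal F]+V_{\max}u/\gamma
\]
except with probability $e^{-u}$. With Lemma~\ref{lem:duncan}, this yields $\sum_{j\ge2}h_jE_j\le(2+C\gamma)k+Cu/\gamma$.

For $2\le j<N$ we have $h_{j+1}=(1+\delta)h_j=\delta b_j$. Also $b_2R^2\le2$ and $T\tau^2=\gamma m$. By~\eqref{eq:valid} and~\eqref{eq:cand}, the number of rows used is at most
\[
(1+\gamma)\sum_jh_jS_{j-1}+N(2n_*+1)\le(2+C\gamma)k+C\gamma m+CNn_* .
\]
Since $Nn_*\le L(\ell/\gamma)^C$, this is at most $m$ under the hypothesis. Finally,~\eqref{eq:valid} and~\eqref{eq:cand} at $j=N$ give
\[
|X-\mu_N|^2\le3\gamma\tau^2+C(k+u+1/\gamma)/T\le C\sigma^2m/\gamma .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}

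Let $\mathsf U$ be the uniform law on the unit sphere. Put $N=\lfloor e^k\rfloor$ and $M=C_0d^2/\esc^4$, where $C_0$ is a large constant. Let $\nu$ be uniform on independent codewords $x_1,\dots,x_N\sim\mathsf U$.

Suppose that the claimed inequality fails. Since $M\le(d/\esc)^5$, we then have $(K+1)M\le e^{c_1k^2/m}$ in part (a), where $c_1\le1/20$ is a small constant. In part (b) we have $(K+1)M\le e^{\gamma k/20}$. In both cases $d\le M\le e^{k/20}$. We use the standard bound $\mathsf U(\an{x,v}\ge a)\le e^{-da^2/2}$ for unit $v$ and $a\ge0$.

\subsection{An oracle that reveals only a cap}

\begin{lemma}\label{lem:oracle}
There is an oracle $\hD$ that satisfies Assumption~\ref{as:score} with probability at least $0.99$ over the codewords and has the following property. Each query determines a spherical cap $H$, possibly empty, with $\mathsf U(H)\le M/N$. The answer depends only on the query and on the codewords in $H$.
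\end{lemma}

\begin{proof}
For $t<1/M$, return $0$. The weighted squared error is at most $t\le\esc^2$.

For $t>1000d$ and query point $z\ne0$, let $H=\{x:\an{x,z}\ge0.9|z|\}$. Return the codeword in $H$ if there is exactly one, and return $0$ in all other cases. The codewords are pairwise at distance at least $1$, except with probability $N^2e^{-d/8}$. When they are, the answer is $X$ whenever $|Y_t-X|\le0.1$. Hence
\[
t\,\E|\hD_t-D_t|^2\le t\,\E|\hD_t-X|^2\le4te^{-t/500}\le\esc^2 .
\]

On $[1/M,1000d]$, take a geometric grid of ratio $1+(dM)^{-1/2}$. It has at most $e^k$ points. For $t$ in the grid, let $p_t(z\mid x)$ be the density of $\N(x,I/t)$, and put
\[
\bar p(z)=\int p_t(z\mid x)\,\mathsf U(dx),\qquad w(x)=\frac{p_t(z\mid x)}{\bar p(z)},\qquad H=\{x:w(x)>N/M\}.
\]
On the sphere, $w$ is an increasing function of $\an{x,z}$, so $H$ is a cap. Markov's inequality gives $\mathsf U(H)\le M/N$. Let $\hD_t(z)$ be the posterior mean computed with the measure $\nu|_H+\mathsf U|_{H^c}$ in place of $\nu$.

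Define $e_0(z)=\int_{H^c}w\,d(\nu-\mathsf U)$ and $e_1(z)=\int_{H^c}xw\,d(\nu-\mathsf U)$. Over the codewords, each has mean square at most $N^{-1}\int_{H^c}w^2\,d\mathsf U\le1/M$. The definition of $\hD_t$ gives $\int(x-\hD_t(z))w\,d\nu=e_1-e_0\hD_t(z)$. Since $|\hD_t|\le1$,
\begin{equation}\label{eq:l1}
\E|D_t(Y_t)-\hD_t(Y_t)|=\int\Big|\int(x-\hD_t(z))\,p_t(z\mid x)\,\nu(dx)\Big|\,dz\le\int(|e_0|+|e_1|)\,\bar p\,dz .
\end{equation}
The right side has mean at most $2/\sqrt M$, and replacing one codeword changes it by at most $4/N$. By the bounded differences inequality, it is at most $3/\sqrt M$ at all grid points, except with probability $e^{k-N/(8M)}$.

For other $t$ in this range, use the answer at the nearest grid point. The two Gaussian kernels differ by at most $C/\sqrt M$ in $L^1$, so the middle expression in~\eqref{eq:l1} grows by at most $C/\sqrt M$. As $|D_t-\hD_t|\le2$, we conclude that $t\,\E|D_t-\hD_t|^2\le Cd/\sqrt M\le\esc^2$.
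\end{proof}

By symmetry we take $X=x_1$. Treat the output $\widehat X$ as one more query, with cap $\{x:\an{x,\widehat X}\ge0.9|\widehat X|\}$, taken to be empty if $\widehat X=0$. This cap contains every unit vector within $\frac14$ of $\widehat X$. Call a codeword \emph{found} if it lies in one of the $K+1$ caps.

If a codeword is deleted from the oracle, leaving the other weights at $1/N$, then the run is unchanged until the first cap that contains it. So a codeword is found in the real run exactly when it is found in the run from which it was deleted.

\subsection{Proof of part (a)}

Here $\tau^2=m/k$. Put $\beta=1/(1+\tau^2)\in[k/(2m),k/m]$, and define
\[
\mathcal T=\big\{x:|Ax-\beta y|^2\le(1-\beta/2)m\big\}.
\]
The vector $AX-\beta y$ has law $\N(0,(1-\beta)I_m)$. So $X\in\mathcal T$ except with probability $e^{-c\beta^2m}\le0.01$, where we used that $k^2/m\ge(\log M)/c_1$ is large. A posterior draw has the same joint law with $(A,y)$ as $X$ does. Hence the algorithm finds a codeword in $\mathcal T$ with probability at least $0.7$. We show that this is impossible.

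\paragraph{The signal is not found.} Compare the true model with one in which $y\sim\N(0,(1+\tau^2)I_m)$ is independent of everything else. The log-likelihood ratio is
\[
\frac m2\log(1+\tau^{-2})+\frac{|y|^2}{2(1+\tau^2)}-\frac{|W|^2}2 .
\]
Under the true model, it has mean at most $k/2$ and variance $\beta m\le k$. It therefore exceeds $3k/4$ with probability at most $16/k$. In the comparison model, the run with $X$ deleted is independent of $X$, so it finds $X$ with probability at most $(K+1)M/N$. Thus the real run finds $X$ with probability at most $e^{3k/4}(K+1)M/N+16/k\le0.01$.

\paragraph{No other codeword in $\mathcal T$ is found.} The least singular value of $A$ is at least $\sqrt d-\sqrt m-4$ with probability at least $0.99$. Since $d\ge k^5$ and $m\le k^2$, this gives $AA^\top\succeq(1-\beta/16)dI$. Fix such an $A$, any $y$, and a cap $H$ with axis $v$.

Draw $x\sim\mathsf U$ and condition on $a=\an{x,v}$. Then $x=av+\sqrt{1-a^2}\,g/|g|$, with $g$ standard Gaussian in $v^\perp$. Let $\Pi$ project onto an $(m-2)$-dimensional subspace orthogonal to $y$ and $Av$. Then
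\[
|Ax-\beta y|^2\ge|\Pi Ax|^2=(1-a^2)\,|\Pi Ag|^2/|g|^2 .
\]
Because $\Pi Av=0$, the vector $\Pi Ag$ has covariance $\Pi AA^\top\Pi$. So its squared norm stochastically dominates $(1-\beta/16)d\,\chi^2_{m-2}$. Except with probability $2e^{-c\beta^2m}$, we have $\chi^2_{m-2}\ge(1-\beta/4)m$ and $|g|^2\le(1+\beta/16)d$. If $a^2\le8k/d$, which is at most $\beta/16$, these bounds imply $x\notin\mathcal T$. Membership in $H$ depends only on $a$, so
\[
\mathsf U(H\cap\mathcal T)\le2e^{-ck^2/m}\,\mathsf U(H)+2e^{-4k}.
\]
For $i\ne1$, the run with $x_i$ deleted is independent of $x_i$. Sum over these codewords and over the queries. Some such codeword is both found and in $\mathcal T$ with probability at most
\[
(K+1)\big(2Me^{-ck^2/m}+2Ne^{-4k}\big)\le0.01,
\]
provided $c_1$ is small enough. In total, a codeword in $\mathcal T$ is found with probability at most $0.03$, a contradiction.\qed

\subsection{Proof of part (b)}

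Let $\Pi$ project onto the row space of $A$. The run with $X$ deleted depends on $X$ only through $\Pi X$. It is therefore independent of $\omega=(I-\Pi)X/|(I-\Pi)X|$, which is uniform on the unit sphere of $\ker A$.

The variable $|\Pi X|^2$ has mean at most $m/d$ and variance at most $2m/d^2$. So $|\Pi X|^2\le(2-0.9\gamma)k/d$ with probability at least $0.99$. For a queried cap with axis $v$, choose a unit vector $v'\in\ker A$ parallel to $(I-\Pi)v$. Cauchy--Schwarz gives
\[
\an{X,v}^2\le|\Pi X|^2+\an{\omega,v'}^2 .
\]
The last term exceeds $\gamma k/(2d)$ with probability at most $2e^{-\gamma k/5}$. Thus, with probability at least $0.98$, all $K+1$ axes satisfy $\an{X,v}\le a_0$, where $a_0^2=(2-0.4\gamma)k/d$.

Write a uniform unit vector as $g/|g|$, with $g$ standard Gaussian. For $k\ge k_0(\gamma)$,
\[
\mathsf U(\an{x,v}\ge a_0)\ge\PP\big(g_1\ge\sqrt{(2-0.3\gamma)k}\,\big)-\PP\big(|g|^2>(1+\gamma/20)d\big)\ge e^{-(1-\gamma/10)k}>M/N .
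\]
Every queried cap therefore consists of points with $\an{x,v}>a_0$. So $X$ is found with probability at most $0.02$. A successful algorithm finds $X$ with probability at least $0.99/2$, a contradiction.\qed

\end{document}
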